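# Stochastic realization of self-scheduled Gaussian Generalized Linear Switched Systems: minimality and uniqueness in the bounded invertible and irreducible cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Generalized Linear Switched Systems with Gaussian noise whose switching signal is an unknown function of the current input and output. We ask how far the output law determines such a system. Suppose that the measurement noise is nondegenerate, and that the state matrix, its inverse and the process noise covariance are bounded in the output. We prove that minimality within this class is equivalent to two rank conditions. Minimal systems are unique up to an affine change of state and one constant symmetric matrix, as in the time-invariant case. For conditionally Gaussian systems with nondegenerate observation noise, we prove minimality and uniqueness without bounds, provided that the true system has an invertible state matrix and satisfies a generic irreducibility condition. An example shows that boundedness and irreducibility cannot be omitted.

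## I. Introduction

Rouphael, Mejari, Petreczky and Belkoura [1] study *Generalized Linear Switched Systems* (GLSSs)

$$
\begin{aligned}
\mathbf x(t+1)&=\sum_{i=1}^{n_\mu}\big(A_i\mathbf x(t)+B_iu(t)+K_i\mathbf v(t)\big)\boldsymbol\mu_i(t),\\
\mathbf y(t)&=C\mathbf x(t)+Du(t)+F\mathbf v(t).
\end{aligned}\tag{1}
$$

We take $\mathbf v$ to be Gaussian white noise, and we call (1) *self-scheduled* if

$$\boldsymbol\mu(t)=\phi(u(t),\mathbf y(t))$$

for a map $\phi$, which is not assumed to be known. A piecewise constant $\phi$ gives a threshold system. A continuous $\phi$ gives an output-scheduled quasi-linear parameter-varying (quasi-LPV) system. In general the dynamics are nonlinear and the output is not Gaussian.

**Context and motivation:** The question behind [1] is whether a model fitted under one switching process remains valid under others. The tool used there is uniqueness of minimal realizations.

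Scheduling generated by the system itself is among the motivating cases in [1, Remark 1]. However, the theory of [1] requires $\mathbf y(t)$ and $\boldsymbol\mu(t)$ to be conditionally independent given the past of $\boldsymbol\mu$, and it requires the same of the input. Under self-scheduling this forces $\boldsymbol\mu(t)$ to be a function of its own past.

The difficulty is that no experiment can vary the output while keeping the scheduling fixed, unless $\phi$ happens to allow it. Without noise, uniqueness fails badly. In $x(t+1)=A(y(t))x(t)$, $y(t)=Cx(t)$, one may add $L(y)C$ to $A(y)$ for any function $L$ with $L(y)y=0$.

**Contribution:** We show that Gaussian noise removes this freedom, in two settings.

1. *Noisy measurements.* Suppose that the measurement noise is nondegenerate. Suppose also that, after the two noises are decorrelated, the state matrix, its inverse and the process noise covariance are bounded in the output. Within this class, minimal means observable and reachable, and equivalent minimal systems are isomorphic (Theorem 1). If their additive terms are bounded as well, they remain equivalent under external scheduling (Corollary 1).
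2. *Exactly measured states.* This is the conditionally Gaussian class of Liptser and Shiryaev [7], in its time-invariant Markov form with nondegenerate observation noise. An irreducible system with invertible state matrix is minimal, and unique up to isomorphism, in the whole class (Theorem 2). Irreducibility is generic. If the coefficients are $C^1$ and the associated Hamiltonian matrix varies with the output, the dimension is the rank of a nonlinear Hankel matrix (Theorem 3).

The coefficients are unknown functions, yet only finitely many constants remain undetermined. The proofs pass to the algebraic group generated by the steps of the Kalman filter. This group contains translations, which play the part of the missing experiments.

**Related work:** The closest results are the stochastic realization theories [1]–[3], which use admissible or i.i.d. switching, and the deterministic theory [4], in which the scheduling is a free signal. Cox and Tóth [5] showed that the Kalman gain of an LPV system depends on past scheduling. For linear time-invariant (LTI) systems, the freedom of one symmetric matrix goes back to Anderson and Faurre, see [6].

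The filter used below is from [7]. Applications of conditionally Gaussian models are described in [8], and scheduling maps are learned from data in [9]. The identifiability results [10], [11] concern a different class, with finitely many hidden regimes.

The Hamiltonian form of the Kalman filter is classical and was used for varying coefficients by Bougerol [12]. Zariski closures are a standard tool for products of random matrices [13]. One step below is the computation behind Moser's normal form for quadratic symplectic maps [14].

## II. Preliminaries

**Two normal forms:** Inputs are deterministic sequences in a set $U$, so they may include external scheduling. Outputs lie in $\mathbb R^p$, and $\mathbf z_t=(u_t,\mathbf y_t)$. The state lies in $\mathbb R^n$, and $n$ is the *dimension*. The vectors $\mathbf e_t,\mathbf v_t$ are standard Gaussian. They are independent of each other and of $\mathbf x_0\sim\mathcal N(m_0,P_0)$. Throughout, $R>0$ and $Q\ge0$.

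A *type I system* is

$$
\begin{aligned}
\mathbf y_t&=C\mathbf x_t+c(u_t)+R^{1/2}\mathbf e_t,\\
\mathbf x_{t+1}&=A(\mathbf z_t)\mathbf x_t+a(\mathbf z_t)+Q(\mathbf z_t)^{1/2}\mathbf v_t .
\end{aligned}\tag{2}
$$

A self-scheduled GLSS with $R=FF^T>0$ has this form. Put $\bar A=\sum_iA_i\phi_i$ and define $\bar B,\bar K$ likewise. Regressing the noise in (1) on $F\mathbf v$ gives

$$A=\bar A-\bar KF^TR^{-1}C,\quad a=\bar Bu+\bar KF^TR^{-1}(y-Du),\quad Q=\bar K(I-F^TR^{-1}F)\bar K^T .$$

A *type II system* has a fixed initial output $y_0$ and is given by

$$
\begin{aligned}
\mathbf y_{t+1}&=C(\mathbf z_t)\mathbf x_t+c(\mathbf z_t)+R(\mathbf z_t)^{1/2}\mathbf e_t,\\
\mathbf x_{t+1}&=A(\mathbf z_t)\mathbf x_t+a(\mathbf z_t)+N(\mathbf z_t)\mathbf y_{t+1}+Q(\mathbf z_t)^{1/2}\mathbf v_t .
\end{aligned}\tag{3}
$$

It arises in the same way from (1) with $F=0$, $D=0$, $C=[I\ 0]$, when the noise in the measured states is nondegenerate. Here $\mathbf x$ is the unmeasured part of the state.

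**Assumption 1.** The coefficients are defined on a set $Z\subseteq U\times\mathbb R^p$. Each section $Z_u$ is Borel with Lebesgue null complement, and the coefficients are continuous on it. For type II, $y_0\in Z_u$ for all $u$.

This allows jumps across thresholds. By continuity, none of the properties defined below changes if $Z$ is replaced by a smaller set of this kind. We therefore use a common $Z$ when comparing systems.

A system is *regular* if $A(z)$ is invertible on $Z$. Two systems of the same type are *equivalent* if their outputs have the same law for every input sequence.

**Words and the filter:** A *step* is a tuple $(C,R,\eta,A,b,Q)$.

- For type I, a letter $z=(u,y)\in Z$ defines a step with $\eta=y-c(u)$ and $b=a(z)$.
- For type II, two consecutive letters $z,z'$ define a step with $\eta=y'-c(z)$, $b=a(z)+N(z)y'$, and all matrices evaluated at $z$.

A step acts on triples $(m,P,q)$ as follows, where $r=CPC^T+R$ and $\epsilon=\eta-Cm$:

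$$
\begin{aligned}
m'&=A(m+PC^Tr^{-1}\epsilon)+b,\\
P'&=A(P-PC^Tr^{-1}CP)A^T+Q,\qquad q'=q+\epsilon^Tr^{-1}\epsilon .
\end{aligned}\tag{4}
$$

Starting from $(m_0,P_0,0)$, a word $w$ over $Z$ produces $(m(w),P(w),q(w))$. For type II the word starts with a letter $z_0=(u_0,y_0)$.

Given the data $w$, the state is $\mathcal N(m,P)$ and the next output is $\mathcal N(Cm+c,r)$ [7, Ch. 13]. Finite sequences of random outputs have positive densities. Hence, by Assumption 1, $\mathbf S_1$ and $\mathbf S_2$ are equivalent if and only if, after every word,

$$C_1m_1+c_1=C_2m_2+c_2,\qquad r_1=r_2,\qquad q_1=q_2 .\tag{5}$$

The third identity follows from the first two.

**Hamiltonian maps:** Let $V=\mathbb R^n\times\mathbb R^n$, with points $(x,\lambda)$. For a step with invertible $A$, the relations

$$
\begin{aligned}
\rho&=R^{-1}(\eta-Cx),&\lambda&=A^T\lambda'+C^T\rho,\\
x'&=Ax+b+Q\lambda',&\kappa'&=\kappa+\eta^T\rho-b^T\lambda'
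\end{aligned}\tag{6}
$$

define an affine bijection $g:(x,\lambda)\mapsto(x',\lambda')$ of $V$. Together with $\kappa\mapsto\kappa'$, they define a lift $\tilde g$ to $V\times\mathbb R$. The linear part of $g$ is

$$
M=\begin{bmatrix}I&Q\\0&I\end{bmatrix}\begin{bmatrix}A&0\\0&A^{-T}\end{bmatrix}E,\qquad E=\begin{bmatrix}I&0\\C^TR^{-1}C&I\end{bmatrix}.
$$

We write $g_w,\tilde g_w$ for the compositions along a word. Define

$$
L(m,P)=\{(m+P\lambda,\lambda)\}_{\lambda\in\mathbb R^n},\qquad
\tilde L(m,P,q)=\{(m+P\lambda,\lambda,q-m^T\lambda)\}_{\lambda\in\mathbb R^n},
$$

and let $\alpha=d\kappa+x^Td\lambda-\lambda^Tdx$.

**Lemma 1.** *The map $\tilde g$ preserves $\alpha$ and sends $\tilde L(m,P,q)$ onto $\tilde L(m',P',q')$.*

*Proof.* Substituting (6) gives $\tilde g^*\alpha=\alpha+\rho^T(R\,d\rho+C\,dx)=\alpha$. On $\tilde L(m,P,q)$, the first line of (6) gives $\rho=r^{-1}(\epsilon-CPA^T\lambda')$. The second line then reads $x'=m'+P'\lambda'$ and $\kappa'=q'-m'^T\lambda'$. ∎

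**Isomorphism:** A *change of state* is a substitution $\mathbf x\mapsto T\mathbf x+s$ for type I, or $\mathbf x\mapsto T\mathbf x+\Theta\mathbf y+s$ for type II. Here $T,\Theta,s$ are constant and $T$ is invertible. It transforms the maps $g$ by the same substitution in $x$, together with $\lambda\mapsto T^{-T}\lambda$.

Let $\Delta$ be a constant symmetric matrix with $R^\Delta=R+C\Delta C^T>0$, and put $K=\Delta C^T(R^\Delta)^{-1}$. The *shift* $\mathbf S^\Delta$ keeps $C,c,m_0$. It replaces $R$ by $R^\Delta$ and $P_0$ by $P_0-\Delta$, and in every step it uses

$$A^\Delta=A(I-KC),\qquad b^\Delta=b+AK\eta,\qquad Q^\Delta=Q-\Delta+A^\Delta\Delta A^T .\tag{7}$$

Note that $\det A^\Delta=\det A\,\det R/\det R^\Delta$. The shift is a system of the same type when $Q^\Delta\ge0$ and $P_0\ge\Delta$. Lemmas 1 and 2 are algebraic and do not use these two inequalities.

**Lemma 2.** *For a regular system, $\psi_\Delta(x,\lambda)=(x-\Delta\lambda,\lambda)$ satisfies $g^\Delta\psi_\Delta=\psi_\Delta g$. Hence the filter of $\mathbf S^\Delta$ is $(m(w),P(w)-\Delta)$, and its predictions are those of $\mathbf S$.*

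*Proof.* Put $\tilde x=x-\Delta\lambda$ and $\tilde\rho=(R^\Delta)^{-1}(\eta-C\tilde x)$. By (6), $\tilde\rho=\rho+K^TA^T\lambda'$, so $\lambda=(A^\Delta)^T\lambda'+C^T\tilde\rho$. Insert this in

$$x'-\Delta\lambda'=A\tilde x+A\Delta\lambda+b+(Q-\Delta)\lambda' .$$

The right-hand side becomes $A^\Delta\tilde x+b^\Delta+Q^\Delta\lambda'$. ∎

**Definition 1.** A system $\mathbf S_2$ is *isomorphic* to a regular system $\mathbf S_1$ if it is obtained from $\mathbf S_1$ by a change of state followed by a shift.

By Lemma 2, isomorphic systems are equivalent.

## III. Main result

We begin with noisy measurements.

**Definition 2.** A type I system is

- *bounded* if it is regular and $A,A^{-1},Q$ are bounded on each $Z_u$;
- *observable* if no nonzero subspace of $\ker C$ is invariant under all $A(z)$;
- *reachable* if $\mathcal R=\mathbb R^n$, where $\mathcal R$ is spanned by all vectors $m(w)-m_0$ and the columns of all matrices $P(w)-P_0$.

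No bound is imposed on $a$. For (1), boundedness holds if $\phi$ takes values in a compact set on which the decorrelated state matrix is invertible.

Observability and reachability are rank conditions. For regular systems, words of length at most $n$ suffice to span $\mathcal R$. Indeed, by Lemma 1 the affine hull of the sets $L(m(w),P(w))$, $|w|\le k$, stops growing at the first $k$ where it fails to grow.

**Theorem 1.** *Within the class of bounded type I systems, the following hold.*

1. *Every system can be reduced to an equivalent observable and reachable one.*
2. *A system has minimal dimension among those equivalent to it if and only if it is observable and reachable.*
3. *Two minimal systems are equivalent if and only if they are isomorphic.*

The proof is in Section V-B. The two systems need not come from the same scheduling map. The theorem yields an answer to the motivating question of [1] under self-scheduling.

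**Corollary 1 (External scheduling).** *Let $\mathbf S_1,\mathbf S_2$ be equivalent minimal bounded type I systems with $a_1,a_2$ bounded on each $Z_u$. After a change of state, they have the same $A,a,C,c,R$. They remain equivalent if the argument $\mathbf z_t$ of $A,a,Q$ is replaced by any prescribed sequence $(u_t,\bar y_t)\in Z$.*

The condition on $a$ holds for (1) if $\phi$ is bounded and $K_iF^T=0$ for all $i$.

*Proof.* A change of state preserves boundedness of $a$, so we may assume $\mathbf S_2=\mathbf S_1^\Delta$. Then $A_1K(y-c(u))=a_2-a_1$ is bounded in $y$, which forces $K=0$ and $C\Delta=0$. Now (7) does not involve $\eta$. Lemma 2 therefore also applies to each step of the externally scheduled systems. ∎

A type I system is in *innovation form* if $Q=0$ and $P_0=0$. Its only noise is then the prediction error.

**Corollary 2 (Innovation form).** *A minimal bounded type I system is equivalent to a bounded one in innovation form if and only if $P(z)=P_0$ for every letter $z$. The minimal bounded innovation form is then unique up to a change of state.*

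*Proof.* For $\Delta=P_0$, formula (7) gives $Q^\Delta(z)=P(z)-P_0$, which proves sufficiency. Conversely, the reductions in Lemma 4 below preserve the innovation form. So a minimal one exists, and Theorem 1 shows that $P(w)$ is constant. An isomorphism between two innovation forms has $\Delta=0$. ∎

We turn to type II systems, for which we impose no bounds.

**Definition 3.** A regular type II system with $n\ge1$ is *irreducible* if

1. the matrices $M(z)$ have no common invariant subspace other than $0$ and $V$, and
2. no map $\xi:Z\to V$ satisfies $g_{zz'}\xi(z)=\xi(z')$ for all $z,z'\in Z$.

**Theorem 2.** *Let $\mathbf S_1$ be an irreducible type II system of dimension $n$. Let $\mathbf S_2$ be any equivalent type II system, not necessarily regular. Then $\mathbf S_2$ has dimension at least $n$. If its dimension is $n$, it is isomorphic to $\mathbf S_1$.*

The function $q$ is determined by the output law. It gives the following analogue of the Hankel rank formula.

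**Theorem 3.** *Let an irreducible type II system have $Z=U\times\mathbb R^p$ and coefficients of class $C^1$ in $y$. Suppose that $M(u,\cdot)$ is nonconstant for some $u$. Then its dimension is the largest rank of the block matrices*

$$\left[\frac{\partial^2q(z_0z_1\cdots z_k)}{\partial y_i\,\partial y_j}\right]_{0<i<t<j\le k},$$

*taken over all words and all $t$.*

These theorems are proved in Sections V-C and V-D. Irreducibility can be guaranteed by a generic condition at just two points.

**Proposition 1 (Genericity).** *For all $n,p\ge1$ there is a nonzero polynomial in two tuples $(A,C,R,Q)$, $(A',C',R',Q')$ with the following property. A regular type II system is irreducible if the polynomial is nonzero on its coefficients at some two points of $Z$.*

*Proof.* Suppose that $\xi$ as in Definition 3 exists. For each $z$, the $\lambda$-component of $\xi(z')$ is affine in $y'$ with slope $-A(z)^{-T}C(z)^TR(z)^{-1}$. So condition 2 holds if this matrix differs at the two points. Condition 1 holds if $M$ and $M'$ generate the full matrix algebra.

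Both requirements are Zariski open, so one example suffices. Take $A=\operatorname{diag}(2,\dots,n+1)$, $C=0$, $Q=0$, $R=R'=I$ and $A'=I$, and let all entries of $C'$ and $Q'$ be $1$. The slopes differ. The matrix $M$ is diagonal with distinct entries, and the off-diagonal blocks of $M'$ have no zero entry. Hence they generate all matrix units. ∎

**Example 1 (Lorenz system).** Take the Euler scheme for the Lorenz equations with independent additive noises, a small step $h$, and only the first coordinate observed. It is of type II, with constant $C\ne0$, $R>0$, $Q>0$ and

$$A(y)=A_0+hyJ,\qquad A_0>0\text{ diagonal},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Since $A(y)^{-1}\to0$ as $y\to\infty$, the slope in Proposition 1 is nonconstant, and condition 2 holds.

Let $W$ be invariant under all $M(y)$. Then $EW$ is invariant under $\operatorname{diag}(A_0^{-1}A(y),A_0A(y)^{-T})$ and its inverse. Dividing by $y$ and letting $y\to\infty$ shows that it is invariant under $\operatorname{diag}(A_0^{-1}J,0)$ and $\operatorname{diag}(0,JA_0^{-1})$. The nonzero blocks have no real eigenvalues. So a nontrivial $EW$ must be $\{\lambda=0\}$ or $\{x=0\}$, which forces $C=0$ or $Q=0$ respectively. Thus the system is irreducible, and Theorems 2 and 3 apply.

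**Example 2 (Failure of uniqueness).** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbf y_t=\mathbf x_t+\mathbf e_t$, $m_0=1$, $P_0=I$ and $Z=\{y\ne-1\}$. Consider the two systems

$$\mathbf x_{t+1}=\overline{(1+\mathbf y_t)}\,\mathbf x_t+1+\mathbf v_t,\qquad \mathbf x_{t+1}=(1+\mathbf y_t)\,\overline{\mathbf x_t}+1+\mathbf v_t .$$

In both, (4) gives $m=\tau$ and $P=\tau I$, with $\tau'=1+|1+y|^2\tau/(1+\tau)$. The systems are therefore equivalent, observable and reachable. They are not isomorphic, because their state matrices have determinants of opposite signs. So boundedness cannot be omitted from Theorem 1.

Conditioning on $\mathbf y_0=0$ turns them into equivalent type II systems with state matrices $A/2$. These are again not isomorphic. For the first one, writing $1+y=\varrho e^{i\vartheta}$,

$$M(y)=e^{-i\vartheta}\begin{bmatrix}\varrho&1/\varrho\\ \varrho&2/\varrho\end{bmatrix}\quad\text{on }\mathbb C^2 .$$

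Varying $\vartheta$ shows that a common invariant subspace is complex. Varying $\varrho$ excludes a common eigenvector. So condition 1 of Definition 3 holds, and condition 2 cannot be omitted from Theorem 2.

**Remark 1 (Stationary outputs).** Suppose that two systems without inputs have causal stationary solutions with the same output law. Suppose also that in each the state is Gaussian given the past outputs. With these conditional laws as initial conditions, the systems are equivalent for almost every past. Irreducibility does not involve the initial condition, so Theorem 2 applies to such stationary laws too.

## IV. Conclusion

For bounded type I systems and irreducible type II systems, the output law determines a minimal self-scheduled model, including its dependence on the output, up to finitely many constants. The proofs use Gaussian noise and an invertible state matrix. They do not characterize which output laws have a realization, and they give no rates for estimation from finite data.

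## V. Appendix: Proofs of Theorems 1, 2 and 3

### A. Virtual filter states

We use four standard facts about real linear algebraic groups, see [15].

- **(G1)** The Zariski closure of a subsemigroup is a subgroup.
- **(G2)** The image of such a group under an algebraic homomorphism is a closed Lie subgroup, open in its Zariski closure.
- **(G3)** A Zariski closed subgroup of a vector space is a linear subspace.
- **(G4)** If a group has a faithful irreducible algebraic representation, then all its algebraic representations are completely reducible.

Let $\mathcal J(V)$ be the algebraic group of affine bijections $(\xi,\kappa)\mapsto(g\xi,\kappa+\ell(\xi))$ that preserve $\alpha$. An element of $\mathcal J(V)$ sends $\tilde L(m,P,q)$ to an affine subspace on which $\alpha$ vanishes. If $\lambda$ is a coordinate system on this subspace, it is again of the form $\tilde L(m',P',q')$ with $P'$ symmetric. This defines a partial action on triples by rational formulas.

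An element above the translation by $(x^*,\lambda^*)$ has $\ell=\lambda^{*T}x-x^{*T}\lambda+\text{const}$. It acts on every triple, by

$$(m,P,q)\mapsto\big(m+x^*-P\lambda^*,\ P,\ q+2\lambda^{*T}m-\lambda^{*T}P\lambda^*+\gamma\big),\tag{8}$$

where $\gamma$ depends only on the element.

Let $\mathbf S_1,\mathbf S_2$ be equivalent and regular. We define $G\subseteq\mathcal J(V_1)\times\mathcal J(V_2)$ and a pair of triples $\sigma$.

- For type I, $G$ is the Zariski closure of the pairs $(\tilde g_{1,w},\tilde g_{2,w})$ over all words, and $\sigma$ is the pair of initial triples.
- For type II, fix $z\in Z$. A *loop* is a word $z\cdots z$. Then $G=G_z$ is the closure over all loops, and $\sigma$ is the pair of triples after $z_0z$.

By (G1), $G$ is a group. A *virtual state* is a pair $g\sigma$ with $g\in G$, whenever it is defined.

**Lemma 3.** *Every virtual state satisfies (5), with coefficients evaluated at $z$ for type II.*

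*Proof.* After denominators are cleared, (5) at $g\sigma$ is a polynomial identity in $g$. By Lemma 1 it holds for all words, respectively loops. Hence it holds on $G$. ∎

### B. Proof of Theorem 1

**Lemma 4.** *A bounded type I system that is not observable, or not reachable, is equivalent to a bounded one of smaller dimension.*

*Proof.* In the first case, take the quotient by a nonzero common invariant subspace in $\ker C$.

In the second case, let the columns of $\Lambda$ be a basis of $\mathcal R^\perp$. For $X\ge0$ put

$$X^\flat=X\Lambda(\Lambda^TX\Lambda)^+\Lambda^TX,$$

where $+$ denotes the pseudoinverse. This matrix depends only on $X\Lambda$. It equals $X^{1/2}\Pi X^{1/2}$, where $\Pi$ is the orthogonal projector onto $\operatorname{Im}X^{1/2}\Lambda$. Hence $0\le X^\flat\le X$ and $X^\flat\Lambda=X\Lambda$.

Take $\Delta=P_0^\flat$. Then $R^\Delta>0$, $P_0\ge\Delta$, and $(P(w)-\Delta)\Lambda=0$ for all $w$. The affine hull of the sets $L(m(w),P(w)-\Delta)$ is thus $(m_0+\mathcal R)\times\mathbb R^n$. By Lemmas 1 and 2, every $g_z^\Delta$ preserves this hull. Therefore

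$$A^\Delta x+a^\Delta+Q^\Delta\lambda'\in m_0+\mathcal R\qquad\text{for all }x\in m_0+\mathcal R,\ \lambda'\in\mathbb R^n .$$

In particular $Q^\Delta\Lambda=0$. The matrix $X=Q^\Delta+\Delta$ is positive semidefinite, being the covariance update (4) of $\Delta$. Since $X\Lambda=P_0\Lambda$, we have $X^\flat=\Delta$, and so $Q^\Delta\ge0$.

Thus $\mathbf S^\Delta$ is an equivalent bounded system whose state stays in $m_0+\mathcal R$. Restrict it to this affine subspace. ∎

Now let $\mathbf S_1,\mathbf S_2$ be equivalent, bounded and observable. Let $\bar G$ be the image of $G$ in the affine group of $V_1\oplus V_2$. Let $W$ be the set of vectors whose translations lie in $\bar G$. By (G2) and (G3), $W$ is a linear subspace. It is invariant under all $M(z)=M_1(z)\oplus M_2(z)$. Let $\mathcal E$ be its projection on the coordinates $(\lambda_1,\lambda_2)$.

**Lemma 5.** *$\mathcal E$ projects onto both $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$.*

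*Proof.* The homomorphism that sends $g\in\bar G$ to its linear part $M_g$ has kernel $W$. Its image is closed by (G2), and it is open onto its image. So $M_g^{-1}g(0)$, taken modulo $W$, is a continuous function of $M_g$ on a closed subgroup of $GL(V_1\oplus V_2)$.

Fix $u$. The matrices $M(u,y)$ stay in a compact subset of this subgroup. Hence $M(z)^{-1}g_z(0)$ is bounded in $y$ modulo $W$. By (6), its $i$th component is

$$E_i^{-1}\big(A_i(z)^{-1}a_i(z),\ -C_i^TR_i^{-1}(y-c_i(u))\big).$$

Let $\mathcal E_i$ and $\mathcal E_i^+$ be the projections of $W$ and $(E_1\oplus E_2)W$ on $\lambda_i$. The linear map $y\mapsto C_i^TR_i^{-1}y$ is bounded modulo $\mathcal E_i^+$. Therefore $\operatorname{Im}C_i^T\subseteq\mathcal E_i^+$, and the form of $E_i$ gives $\mathcal E_i\subseteq\mathcal E_i^+$.

On the other hand, $M(z)W=W$ gives $\mathcal E_i^+=A_i(z)^T\mathcal E_i$ for every $z$. Comparing dimensions, $\mathcal E_i=\mathcal E_i^+$. This space contains $\operatorname{Im}C_i^T$ and is invariant under all $A_i(z)^T$. By observability it is $\mathbb R^{n_i}$. ∎

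**Lemma 6.** *If $\mathbf S_1,\mathbf S_2$ are also reachable, they are isomorphic.*

*Proof.* Write $\delta m_i$ and $\delta P_i$ for the values after a word $w$ minus the initial values. Take an element of $G$ above a translation in $W$. Apply it to the initial triples and to the triples after $w$. By Lemma 3 and (8), for $(\lambda_1,\lambda_2)\in\mathcal E$,

$$2\lambda_1^T\delta m_1-\lambda_1^T\delta P_1\lambda_1=2\lambda_2^T\delta m_2-\lambda_2^T\delta P_2\lambda_2 .$$

Since $\mathcal E$ is a linear space, scaling and polarization give

$$\lambda_1^T\delta m_1=\lambda_2^T\delta m_2,\qquad \lambda_1^T\delta P_1\lambda_1'=\lambda_2^T\delta P_2\lambda_2'\tag{9}$$

for all $(\lambda_1,\lambda_2),(\lambda_1',\lambda_2')\in\mathcal E$.

If $\lambda_2=0$, then (9) and Lemma 5 show that $\lambda_1\perp\mathcal R_1$, so $\lambda_1=0$. The same holds with the indices exchanged. Hence $\mathcal E=\{(T^T\lambda,\lambda)\}$ for an invertible $T$. By (9), after a change of state in $\mathbf S_1$ we have

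$$T=I,\qquad m_2(w)=m_1(w),\qquad P_2(w)=P_1(w)-\Delta$$

with a constant $\Delta$.

The first identity of (5), before and after a translation, gives

$$C_1(x_1-P_1(w)\lambda)=C_2(x_2-P_2(w)\lambda)\qquad\text{for }(x_1,\lambda,x_2,\lambda)\in W.\tag{10}$$

So $C_1-C_2$ annihilates every $\delta P_1$. By (5) it also annihilates every $\delta m_1$. Reachability gives $C_1=C_2=:C$. Then (5) gives $c_1=c_2$ and $R_2=R_1^\Delta$, so the coefficients of $\mathbf S_1^\Delta$ are defined.

By Lemma 2, $W'=(\psi_\Delta\oplus I)W$ is invariant under $M_1^\Delta(z)\oplus M_2(z)$. Its elements have $\lambda_1=\lambda_2$ and, by (10), $Cx_1=Cx_2$. Let $\lambda'$ be the common $\lambda$-component of the image of such an element. Then

$$A_1^\Delta(z)^T\lambda'=\lambda_2+C^TR_2^{-1}Cx_2=A_2(z)^T\lambda' .$$

Here $\lambda'$ ranges over the whole space, so $A_1^\Delta=A_2$. Finally, the steps of $\mathbf S_1^\Delta$ and $\mathbf S_2$ at $z$ send the same initial $(m,P)$ to the same $(m',P')$. By (4), $a_1^\Delta=a_2$ and $Q_1^\Delta=Q_2$. ∎

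*Proof of Theorem 1.* Repeated use of Lemma 4 proves part 1. It also shows that minimal systems are observable and reachable. Conversely, by Lemma 6 an observable and reachable system is isomorphic to a minimal equivalent one, so it is minimal. Part 3 follows from Lemmas 2 and 6. ∎

### C. Proof of Theorem 2

Fix $z\in Z$. Let $H$ be the Zariski closure, in the affine group of $V_1$, of the maps $g_{1,w}$ over all loops at $z$.

**Lemma 7.** *The linear parts of $H$ act irreducibly, and $H$ contains all translations.*

*Proof.* The loops $zz$ and $zz'z$ have linear parts $M(z)$ and $M(z')M(z)$. This proves the first claim.

The translations in $H$ form an invariant subspace, which is therefore $0$ or $V_1$. Suppose that it is $0$. By (G4), the linear representation of $H$ on $V_1\oplus\mathbb R$ that extends its action on $V_1\times\{1\}$ is completely reducible. An invariant complement of $V_1$ gives a point $\xi_0$ fixed by $H$.

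Put $\xi(z')=g_{zz'}\xi_0$. The bijection $g_{z''z}$ sends both $g_{z'z''}\xi(z')$ and $\xi(z'')$ to $\xi_0$. So these two points are equal, contrary to Definition 3. ∎

We next separate the past from the future. For any type II system, running the filter from $(m,P)$ along a word $w$ increases $q$ by $f+\gamma$, where

$$f=m^TOm-2\beta^Tm-(\beta-Om)^TP(I+OP)^{-1}(\beta-Om).\tag{11}$$

Here $O\ge0$, $\beta$ and $\gamma$ depend only on $w$.

To see this, freeze the coefficients along $w$. Then (4) is the Kalman filter of a linear model. After known terms are subtracted, its stacked measurements are $Y=\mathcal Ox+\text{noise}$, with noise covariance $\Sigma>0$. The increase of $q$ is

$$(Y-\mathcal Om)^T(\Sigma+\mathcal OP\mathcal O^T)^{-1}(Y-\mathcal Om).$$

The matrix inversion lemma gives (11), with $O=\mathcal O^T\Sigma^{-1}\mathcal O$ and $\beta=\mathcal O^T\Sigma^{-1}Y$.

Put $\lambda=(I+OP)^{-1}(\beta-Om)$. The derivative of $f$ in the direction $(\dot m,\dot P)$ is $-2\lambda^T\dot m-\lambda^T\dot P\lambda$. So its mixed derivative in the directions $(\dot m,\dot P)$ and $(\dot O,\dot\beta)$ is

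$$-2(\dot m+\dot P\lambda)^T(I+OP)^{-1}\big(\dot\beta-\dot O(m+P\lambda)\big).\tag{12}$$

For a regular system we also have

$$g_w^{-1}\{\lambda=0\}=\{\lambda=\beta-Ox\}.\tag{13}$$

Indeed, apply Lemma 1 to $\tilde L(x,0,0)$. There is exactly one $\lambda(x)$, affine in $x$, such that $\tilde g_w$ sends $(x,\lambda(x),-x^T\lambda(x))$ to a point with $\lambda'=0$. At that point $\kappa'=x^TOx-2\beta^Tx+\gamma$. Invariance of $\alpha$ gives $-2\lambda(x)^Tdx=d\kappa'$, which is (13).

**Lemma 8.** *$\operatorname{rank}A_2(z)\ge n$.*

*Proof.* Let $\mathcal X$ be the complex Zariski closure of the values $(m_1,P_1,m_2,P_2)$ over all words $z_0z\cdots zz$. Let $\mathcal Y$ be that of $(O_1,\beta_1,O_2,\beta_2)$ over all loops at $z$. Define $\mathcal X_1,\mathcal Y_1$ in the same way for $\mathbf S_1$ alone.

By Lemma 1 and (13), $(m_1,P_1)$ and $(O_1,\beta_1)$ are rational functions on $H$, evaluated on Zariski dense subsets. Lemma 7 therefore shows that $\mathcal X_1$ is invariant under all translations of $m_1$, and $\mathcal Y_1$ under all translations of $\beta_1$. The same holds for their irreducible components.

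Some component of $\mathcal X$ projects dominantly to a component of $\mathcal X_1$. By generic smoothness, on a nonempty Zariski open set of its smooth points every direction $(\dot m_1,\dot P_1=0)$ lifts to a tangent vector. Choose such a point that comes from an actual word. In the same way, choose a smooth point of $\mathcal Y$ that comes from an actual loop and at which every $(\dot O_1=0,\dot\beta_1)$ lifts. At these points $I+O_iP_i$ is invertible.

By (5), $f_1-f_2$ does not depend on the past word. This rational identity persists on $\mathcal X\times\mathcal Y$. So the bilinear forms (12) of the two systems agree on the chosen tangent spaces. The form of $\mathbf S_1$ has rank $n$.

Every past word ends with the step $zz$. By (4), $\dot m_2$ and the columns of $\dot P_2$ therefore lie in the complex span of the columns of $A_2(z)$. Hence the form of $\mathbf S_2$ has rank at most $\operatorname{rank}A_2(z)$. ∎

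This proves that $\mathbf S_2$ has dimension at least $n$. From now on let its dimension be $n$. Since $z$ was arbitrary, $\mathbf S_2$ is regular, and $G_z$ is defined.

**Lemma 9.** *There is a unique $G_z$-equivariant affine bijection $\Phi_z:V_1\to V_2$. It has the form*

$$\Phi_z(x,\lambda)=\psi_\Delta(Tx+s,\ T^{-T}\lambda),\qquad\Delta=\Delta^T,\tag{14}$$

*and it sends $L(m_1,P_1)$ to $L(m_2,P_2)$ for every virtual state.*

*Proof.* *Step 1: an invariant relation.* Let $\omega=d\alpha$, a symplectic form on $V$. View an element $X$ of the Lie algebra of $\mathcal J(V)$ as a vector field, and put $h_X=\alpha(X)$. This is a polynomial of degree at most two on $V$. Since $X$ preserves $\alpha$, Cartan's formula gives

$$dh_X=-\omega(X,\cdot),\qquad h_{[X,Y]}=\omega(X,Y).$$

Along the flow of $X$, a triple satisfies $\dot q=h_X(m,0)$. Indeed, the velocity of the point $(m,0,q)$ differs from $X$ by a vector tangent to $\tilde L$, on which $\alpha$ vanishes.

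Let $\mathfrak g$ be the Lie algebra of $G_z$, and define

$$\mathcal C=\{(\xi_1,\xi_2):\ h_{X_1}(\xi_1)=h_{X_2}(\xi_2)\text{ for all }(X_1,X_2)\in\mathfrak g\}.$$

This algebraic set is $G_z$-invariant. Differentiating $q_1=q_2$ shows that it contains $((m_1,0),(m_2,0))$ for every virtual state.

*Step 2: the relation is a graph.* By Lemma 7 and (G2), there is a linear map $v\mapsto X^v\in\mathfrak g$ such that $X_1^v$ induces the constant field $v$ on $V_1$. The function $h_{X_1^v}$ is $-\omega(v,\cdot)$ plus a constant. Hence there is a unique polynomial map $\Psi:V_2\to V_1$ of degree at most two with $h_{X_1^v}\circ\Psi=h_{X_2^v}$ for all $v$. The set $\mathcal C$ lies in its graph.

At any point of $\mathcal C$, the bracket formula gives

$$\omega\big(X_2^v(\xi_2),X_2^{v'}(\xi_2)\big)=\omega(v,v').\tag{15}$$

Since the dimensions are equal, the vectors $X_2^v(\xi_2)$ span $V_2$. So the orbit of $\xi_2$ contains an open set, and $\mathcal C$ is the whole graph of $\Psi$. Thus $\Psi$ is equivariant and $d\Psi(X_2^v)=v$. By (15), $\Psi$ is symplectic.

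*Step 3: the map is affine.* Write

$$\Psi(\xi)=\Psi(0)+\Psi'(0)\big(\xi+\tfrac12\Gamma_\xi\xi\big),$$

where $\Gamma_\xi\zeta$ is bilinear and symmetric. Every $I+\Gamma_\xi$ is symplectic. The terms of degrees one and two in $\xi$ give

$$\omega(\Gamma_\xi\zeta,\chi)=-\omega(\zeta,\Gamma_\xi\chi),\qquad\omega(\Gamma_\xi\zeta,\Gamma_\xi\chi)=0 .$$

Hence $\Gamma_\xi^2=0$. So $\Gamma_\xi\Gamma_\zeta\chi$ is antisymmetric in $(\xi,\zeta)$ and symmetric in $(\zeta,\chi)$, and it vanishes (compare [14]). Every $\Gamma_\xi$ therefore annihilates the span $\mathcal I$ of the values of $\Gamma$.

Comparing quadratic terms in the equivariance identity shows that $\Psi'(0)\mathcal I$ is invariant under the linear parts of $H$. By Lemma 7, $\mathcal I$ is $0$ or $V_2$. In both cases $\Gamma=0$. Put $\Phi_z=\Psi^{-1}$.

*Step 4: form and uniqueness.* Apply $\exp X^v$, with $v$ small, to a virtual state. By (8), $m_1$ fills an open set, and $\Phi_z(m_1,0)=(m_2,0)$ throughout. So the affine symplectic map $\Phi_z$ preserves $\{\lambda=0\}$, which gives (14).

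Moreover, the translates of $L(m_1,P_1)$ and $\Phi_z^{-1}L(m_2,P_2)$ by any small $v$ meet $\{\lambda=0\}$ at the same point. By (8), these two sets are equal.

Finally, two equivariant affine bijections differ by an affine map that commutes with $H$. Such a map is a translation by a vector fixed by all linear parts. By Lemma 7 it is the identity. ∎

*Proof of Theorem 2.* Write $g_{zz'}$ for the pair of lifted steps. For loop maps $\ell$ at $z$ and $\ell'$ at $z'$,

$$
\begin{aligned}
g_{zz'}\,\ell\,g_{zz'}^{-1}&=(g_{zz'}\ell g_{z'z})(g_{zz'}g_{z'z})^{-1},\\
g_{zz'}^{-1}\,\ell'\,g_{zz'}&=(g_{z'z}g_{zz'})^{-1}(g_{z'z}\ell'g_{zz'}).
\end{aligned}
$$

So conjugation by $g_{zz'}$ maps $G_z$ onto $G_{z'}$. The uniqueness in Lemma 9 gives

$$\Phi_{z'}=g_{2,zz'}\,\Phi_z\,g_{1,zz'}^{-1}.\tag{16}$$

For fixed $z$, the linear part of $g_{i,zz'}$ does not depend on $z'$, and its translation part is affine in $y'$. Hence $T$ and $\Delta$ in (14) are constant, and $s$ is affine in the output. After a change of state in $\mathbf S_1$, we have $\Phi_z=\psi_\Delta$ for all $z$.

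The virtual states at $z$ now satisfy $m_2=m_1$ and $P_2=P_1-\Delta$, and $m_1$ fills an open set. Lemma 3 gives $C_2=C_1$, $c_2=c_1$ and $R_2=R_1^\Delta$. By (16) and Lemma 2, $g_{2,zz'}=g_{1,zz'}^\Delta$. Given $C,R,\eta$, the map (6) determines $A,b,Q$. So the coefficients of $\mathbf S_2$ and $\mathbf S_1^\Delta$ agree.

Pulling the last assertion of Lemma 9 back along $z_0z$ shows that their initial laws agree as well. ∎

### D. Proof of Theorem 3

Split the word at $z_t$. The outputs $y_i$ with $i<t$ enter (11) only through $(m,P)$, and the outputs $y_j$ with $j>t$ only through $(O,\beta)$. By (12), every matrix in the theorem has rank at most $n$.

For the converse, fix $z$ and let $H$ be as above. For a loop $w$, let $\mathfrak d(w)$ be the span of the elements $(\partial g_w)g_w^{-1}$ of the Lie algebra of $H$. Here $\partial$ ranges over the derivatives with respect to the interior outputs of $w$. For the loop $w$ followed by the loop $w'$,

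$$\mathfrak d(ww')\supseteq\mathfrak d(w')+\operatorname{Ad}(g_{w'})\mathfrak d(w).$$

Choose $w_*$ such that $\mathfrak h=\mathfrak d(w_*)$ has maximal dimension. Applying the inclusion to $w_*w$ and to $w_*ww_*$ gives

$$\mathfrak d(w)\subseteq\operatorname{Ad}(g_w)\mathfrak h,\qquad\operatorname{Ad}(g_{w_*}g_w)\mathfrak h=\mathfrak h .$$

The elements $g_{w_*}g_w$ are Zariski dense in $H$. So $\mathfrak h$ is $\operatorname{Ad}(H)$-invariant and contains every $\mathfrak d(w)$.

Since $M(u,\cdot)$ is nonconstant, some $\mathfrak d(zz'z)$ contains an element with nonzero linear part. Its bracket with a suitable translation is a nonzero translation in $\mathfrak h$. By Lemma 7, $\mathfrak h$ contains all translations.

Take $z_0z$ followed by $w_*$ as the past, and $w_*$ as the future. Variations of the past outputs produce every $(\dot m,\dot P=0)$. By (13), variations of the future outputs produce every $(\dot O=0,\dot\beta)$. Hence (12) has rank $n$. ∎
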